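\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathptmx,cite}

\theoremstyle{plain}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\argmax}{\operatornamewithlimits{argmax}}

\begin{document}

\title{The Regret Bound of Gaussian Process Adaptive Confidence Bound: A Counterexample and a Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Chen, Sabato and Kong, a regret bound for the Gaussian Process Adaptive Confidence Bound (GP-ACB) algorithm. We do not give a simpler proof of the theorem as intended, because it is false. The algorithm leaves a ratio $0/0$ undefined in its first round. If this ratio is set to zero, the theorem says only that a probability is nonnegative. For every other value, the theorem fails on a search space of two points: the regret is linear with a positive probability that does not depend on the confidence parameter. We give a short, self-contained proof of two corrected statements. The original algorithm satisfies the claimed bound up to one explicit additive term. If its exploration weights are kept above a floor that tends to zero, it satisfies the claimed bound exactly, with the same constants and at least the claimed probability. A second counterexample shows that no constant floor below one is sufficient.
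\end{abstract}

\section{Introduction}

In this paper, we examine the regret guarantee of GP-ACB, an active learning algorithm introduced by Chen, Sabato and Kong \cite{csk} for mining temporal logic requirements of cyber-physical systems. GP-ACB is a variant of the GP-UCB algorithm of Srinivas, Krause, Kakade and Seeger \cite{skks}. It shrinks the exploration bonus of each point by a weight, obtained by rescaling the posterior mean to $[0,1]$. Theorem~1 of \cite{csk} asserts that a regret bound at least as small as that of GP-UCB survives this change.\footnote{Statement numbers refer to the arXiv version of \cite{csk}, which is the only version examined here.} However, a point of lowest posterior mean receives no bonus at all. If that point is the optimum, the algorithm may never find out.

This kind of failure is well known for greedy bandit algorithms \cite[Chapter 11]{slivkins}. It also occurs for algorithms with a constant amount of optimism, in two-armed bandits \cite{bhss}, Gaussian process bandits \cite{tik} and linear bandits \cite{bajc}. Our counterexamples use the standard argument from this literature, in which the estimate of an inferior arm stays above a threshold forever. We know of no earlier correction of the GP-ACB bound.

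Our upper bound follows the proof for GP-UCB in \cite{skks}. One-sided confidence intervals whose width differs from the algorithm's bonus are used by Wang, Wang and Wei \cite{www}. To make the floor vanish we use geometric peeling, which goes back to the iterated logarithm inequalities of Darling and Robbins \cite{dr} and is familiar in bandits \cite{jmnb}. Zheng \cite{zheng} studies the related question of how small the exploration coefficient can be on continuous domains, for expected regret.

\paragraph{Contributions} The \emph{main} contribution is to settle Theorem~1 of \cite{csk}: it is vacuous under one convention and false under all the others (Theorem~\ref{thm:two}). \emph{Second}, we prove a regret inequality for arbitrary weights (Theorem~\ref{thm:main}). It gives a valid bound for the original algorithm, and the full claimed bound for a modified one (Corollary~\ref{cor}). The proof consists of one confidence lemma and two displayed inequalities, and it uses no result of \cite{csk} or \cite{skks}. \emph{Third}, we show that keeping all weights above a fixed constant does not rescue the theorem (Theorem~\ref{thm:floor}).

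\paragraph{Organization} Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:problem} states the algorithm and the claimed bound. Section~\ref{sec:alg} proves the corrected bounds. Section~\ref{sec:cases}, which can be read independently of Section~\ref{sec:alg}, contains the two counterexamples. Section~\ref{sec:concl} summarizes what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Gaussian Processes}

Let $D$ be a finite set and let $f$ be a zero-mean Gaussian process on $D$ whose kernel satisfies $k(x,x)\le 1$. In round $t$, the learner picks $x_t\in D$ and observes $y_t=f(x_t)+\varepsilon_t$. The noise variables $\varepsilon_t\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, are independent of each other and of $f$. Let $\mathcal F_t$ be the history after $t$ rounds. Any randomness used to break ties is independent of $f$ and the noise and is included in $\mathcal F_0$, so $x_t$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_t$, the value $f(x)$ is Gaussian, with mean $\mu_t(x)$ and variance $\sigma_t^2(x)$.

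We can write $f(x)=\phi(x)^\top g$, where $g$ is a standard Gaussian vector in some $\mathbb R^N$ and $|\phi(x)|^2=k(x,x)$. The posterior precision matrix of $g$ is
\[
V_t=I+\sigma^{-2}\sum_{s\le t}\phi(x_s)\phi(x_s)^\top\preceq(1+t/\sigma^2)I .
\]
Therefore
\begin{equation}
\label{eq:var}
\frac{k(x,x)}{1+t/\sigma^2}\le\sigma_t^2(x)=\phi(x)^\top V_t^{-1}\phi(x)\le k(x,x).
\end{equation}
Since $\det V_t=(1+\sigma^{-2}\sigma_{t-1}^2(x_t))\det V_{t-1}$, the \emph{information gain} satisfies
\begin{equation}
\label{eq:gain}
\gamma_T:=\frac12\sum_{t=1}^T\log\bigl(1+\sigma^{-2}\sigma_{t-1}^2(x_t)\bigr)=\frac12\log\det V_T\le\frac N2\log(1+T/\sigma^2).
\end{equation}
This is the $\gamma_T$ defined in \cite{csk}. It is also customary to maximize it over all query sequences. Our results hold under both definitions: the upper bounds are proved for the smaller one, and the counterexamples use only the right-hand side of (\ref{eq:gain}).

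\subsection{Probability Inequalities}

We use four textbook facts; see \cite{durrett} for the martingale inequalities and \cite[Chapter 2]{blm} for the Gaussian estimates.
\begin{itemize}
\item[(F1)] If $Z\sim\mathcal N(0,1)$ and $z\ge0$, then $\Pr\{Z>z\}\le\frac12e^{-z^2/2}$.
\item[(F2)] (Ville) A nonnegative supermartingale $(M_t)_{t\ge1}$ satisfies $\Pr\{\exists t:M_t\ge1\}\le E[M_1]$.
\item[(F3)] (Doob) Let $M_\infty$ be a centered Gaussian variable of variance at most $s$, and let $M_t$ be its conditional expectations along a filtration. Then, for $r>0$,
\[
\Pr\Bigl\{\sup_{t\le\infty}|M_t|>r\Bigr\}\le2e^{-r^2/(2s)}.
\]
This is the maximal inequality for the submartingales $\exp(\pm rM_t/s)$.
\item[(F4)] The expected maximum $A_q$ of $q$ independent $\mathcal N(0,1)$ variables satisfies $A_q/\sqrt{2\log q}\to1$ as $q\to\infty$.
\end{itemize}

\section{Problem Formulation}
\label{sec:problem}

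\subsection{The GP-ACB Algorithm}

Fix $\delta\in(0,1)$ and put
\[
\beta_t=2\log\frac{|D|\pi^2t^2}{6\delta},\qquad C_1=\frac{8}{\log(1+\sigma^{-2})}.
\]
Given $\mathcal F_{t-1}$-measurable \emph{weights} $\eta_t:D\to[0,1]$, consider the rule
\begin{equation}
\label{eq:rule}
x_t\in\argmax_{x\in D}\ \mu_{t-1}(x)+w_t(x)\sigma_{t-1}(x),\qquad w_t(x)=\sqrt{\eta_t(x)\beta_t}.
\end{equation}
We call the maximized expression the \emph{index} of $x$. GP-UCB uses $\eta_t\equiv1$, and GP-ACB uses
\begin{equation}
\label{eq:acb}
\eta_t^{\mathrm{ACB}}(x)=\frac{\mu_{t-1}(x)-\min_D\mu_{t-1}}{\max_D\mu_{t-1}-\min_D\mu_{t-1}}.
\end{equation}
When $\mu_{t-1}$ is constant, as it is for $t=1$, this ratio is $0/0$. No value is specified in \cite{csk}, so we allow any fixed value $c\in[0,1]$.

\subsection{Problem Statement}

Let $x^*$ maximize $f$. Define the regrets $r_t=f(x^*)-f(x_t)$ and $R_T=\sum_{t\le T}r_t$, and let
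\[
m_T=\min_{t\le T}\eta_t(x_t),\qquad n_T=\max_{t\le T}\eta_t(x_t).
\]
The statement under examination is the following, in which $m$ stands for $m_T$.

\begin{claim}[Theorem 1 of \cite{csk}]
\label{claim}
For GP-ACB, with probability at least $1-\delta^m$,
\begin{equation}
\label{eq:claim}
R_T\le\sqrt{n_TC_1T\beta_T\gamma_T}\qquad\text{for all }T\ge1.
\end{equation}
\end{claim}

If $c=0$, then $m=0$ and the claim holds trivially. This is not the intended reading, since Remark~2 of \cite{csk} takes $m>0$. In general $m$ is random and depends on $T$, so the probability $1-\delta^m$ needs interpretation. The choice of interpretation will not matter. Our upper bounds hold with probability at least $1-\delta$, which is at least $1-\delta^m$ for all $m\in[0,1]$, and in our counterexample to Claim~\ref{claim} the value of $m$ is a constant.

\section{Corrected Active Learning Algorithm}
\label{sec:alg}

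\subsection{GP-ACB with a Vanishing Floor}

Let $J_t=1+\log_2(1+t/\sigma^2)$, and define $z_t>0$ and $\theta_t\in(0,1]$ by
\begin{equation}
\label{eq:z}
z_t^2=\min\Bigl\{\beta_t,\ 16\log\frac{4|D|J_t(J_t+1)}{\delta}\Bigr\},\qquad\theta_t=\frac{z_t^2}{\beta_t}.
\end{equation}
The sequence $z_t$ is nondecreasing. For fixed $D$, $\delta$ and $\sigma$, we have $\theta_t=O(\log\log t/\log t)$. By \emph{floored GP-ACB} we mean rule (\ref{eq:rule}) with the weights
\[
\eta_t(x)=\max\{\eta_t^{\mathrm{ACB}}(x),\theta_t\}.
\]
These differ from the original weights by at most $\theta_t$, which tends to zero.

\subsection{Regret Bound}

The weights play no role in our confidence intervals. They enter only afterwards, through the selection rule.

\begin{lemma}
\label{lem:conf}
For any sampling rule, with probability at least $1-\delta$, the following hold for all $t\ge1$ and all $x\ne x_t$:
\begin{equation}
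\label{eq:conf}
f(x)\le\mu_{t-1}(x)+z_t\sigma_{t-1}(x),\qquad f(x_t)\ge\mu_{t-1}(x_t)-z_t\sigma_{t-1}(x_t).
\end{equation}
\end{lemma}

\begin{proof}
It suffices to show that each entry of the minimum in (\ref{eq:z}), used alone as $z_t^2$, gives a failure probability of at most $\delta/2$.

\emph{First entry.} Given $\mathcal F_{t-1}$, the point $x_t$ is known and (\ref{eq:conf}) consists of $|D|$ one-sided Gaussian bounds. By (F1), the total failure probability is at most $\sum_t\frac12|D|e^{-\beta_t/2}=\delta/2$.

\emph{Second entry.} Points with $k(x,x)=0$ satisfy the bounds trivially. For any other $x$ and any integer $j\ge1$, put
\[
s_j=2^{1-j}k(x,x),\qquad L_j=\log\frac{4|D|j(j+1)}{\delta},
\]
and let $\tau=\tau(x,j)$ be the first time $t\ge0$ at which $\sigma_t^2(x)\le s_j$. On $\{\tau<\infty\}$, condition on $\mathcal F_\tau$ and apply (F3) to $f(x)-\mu_\tau(x)$. Except with probability $2e^{-L_j}$, the value $f(x)$ and all the means $\mu_t(x)$, $t\ge\tau$, lie within $\sqrt{2s_jL_j}$ of $\mu_\tau(x)$. These exceptional probabilities sum over $x$ and $j$ to at most $\delta/2$.

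Suppose no exception occurs. Given $x$ and $t$, choose $j$ with $s_j/2<\sigma_{t-1}^2(x)\le s_j$. By (\ref{eq:var}), such a $j$ exists and $j\le J_t$. Since $\tau(x,j)\le t-1$,
\[
|f(x)-\mu_{t-1}(x)|^2\le8s_jL_j\le16\,\sigma_{t-1}^2(x)\log\frac{4|D|J_t(J_t+1)}{\delta}.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:main}
Run rule (\ref{eq:rule}) with any weights. With probability at least $1-\delta$, for all $T\ge1$,
\[
R_T\le\sqrt{\max\{n_T,\theta_T\}\,C_1T\beta_T\gamma_T}+\Delta_T,
\qquad
\Delta_T:=\sum_{t=1}^T\bigl(z_t-w_t(x^*)\bigr)_+\sigma_{t-1}(x^*),
\]
where $u_+=\max\{u,0\}$.
\end{theorem}

\begin{proof}
Assume (\ref{eq:conf}) and write $\bar n=\max\{n_T,\theta_T\}$. For $t\le T$, both $z_t$ and $w_t(x_t)$ are at most $\sqrt{\bar n\beta_T}$. If $x_t=x^*$, then $r_t=0$. Otherwise, (\ref{eq:conf}) and then (\ref{eq:rule}) give
\begin{align*}
r_t&\le\mu_{t-1}(x^*)-\mu_{t-1}(x_t)+z_t\sigma_{t-1}(x^*)+z_t\sigma_{t-1}(x_t)\\
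&\le\bigl(z_t+w_t(x_t)\bigr)\sigma_{t-1}(x_t)+\bigl(z_t-w_t(x^*)\bigr)\sigma_{t-1}(x^*).
\end{align*}
Hence $R_T\le2\sqrt{\bar n\beta_T}\sum_{t\le T}\sigma_{t-1}(x_t)+\Delta_T$. By concavity, $v\log(1+\sigma^{-2})\le\log(1+\sigma^{-2}v)$ for $v\in[0,1]$. Together with the Cauchy--Schwarz inequality, this yields
\[
\Bigl(\sum_{t\le T}\sigma_{t-1}(x_t)\Bigr)^2\le T\sum_{t\le T}\sigma_{t-1}^2(x_t)\le\frac{2T\gamma_T}{\log(1+\sigma^{-2})}=\frac{C_1T\gamma_T}{4}.\qedhere
\]
\end{proof}

\begin{corollary}
\label{cor}
\leavevmode
\begin{itemize}
\item[(a)] Floored GP-ACB, with any $c$, satisfies (\ref{eq:claim}) with probability at least $1-\delta\ge1-\delta^m$.
\item[(b)] The original GP-ACB with $c=1$ satisfies, with probability at least $1-\delta$,
\[
R_T\le\sqrt{n_TC_1T\beta_T\gamma_T}+\Delta_T\qquad\text{for all }T\ge1.
\]
Moreover, $\sup_T\Delta_T<\infty$ on every run with $\liminf_t\eta_t^{\mathrm{ACB}}(x^*)>0$.
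\end{itemize}
\end{corollary}

\begin{proof}
The $t$-th term of $\Delta_T$ vanishes whenever $\eta_t(x^*)\ge\theta_t$. In (a) this always holds, and $n_T\ge\eta_T(x_T)\ge\theta_T$. In (b) we have $n_T=1\ge\theta_T$, and the last assertion follows from $\theta_t\to0$.
\end{proof}

\begin{remark}
The argument in \cite{csk} breaks at its Lemma~2, which uses intervals of half-width $w_t(x)\sigma_{t-1}(x)$ simultaneously for all $x$. At a point of weight zero, such an interval asserts that $f(x)=\mu_{t-1}(x)$. The proof of that lemma sets $|D|e^{-\eta_t(x)\beta_t/2}=6\delta/(\pi^2t^2)$, which for the given $\beta_t$ holds only at weight one. Lemma~3 of \cite{csk} then needs the interval at $x^*$, whereas $m$ controls the weights only at the queried points. The term $\Delta_T$ accounts for the missing bonus at $x^*$.
\end{remark}

\begin{remark}
The second half of the proof of Lemma~\ref{lem:conf} is needed only to make $\theta_t$ tend to zero. Without it, Theorem~\ref{thm:main} holds with $z_t=\sqrt{\beta_t}$ and $\theta_t=1$. For $\eta_t\equiv1$, that shorter argument is essentially the proof in \cite{skks}, which we do not claim to simplify. The constant $16$ is not optimized. With this constant, $\theta_t=1$ at least until $t=(|D|/\delta)^{7/2}$, so part (a) is not evidence of a practical advantage over GP-UCB.
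\end{remark}

\section{Case Studies}
\label{sec:cases}

We now show that Claim~\ref{claim} is false, and that it remains false with a constant floor. Both examples use the following standard estimate.

\begin{lemma}
\label{lem:walk}
Let $S_t$ be the partial sums of independent $\mathcal N(h,\sigma^2)$ variables, where $h>0$. Then
\[
\Pr\{S_t>0\text{ for all }t\ge1\}\ge1-e^{-h^2/(2\sigma^2)}.
\]
\end{lemma}

\begin{proof}
The process $\exp(-hS_t/\sigma^2)$ is a product of independent positive factors, each of mean $e^{-h^2/(2\sigma^2)}<1$. Apply (F2).
\end{proof}

\subsection{Linear Regret on Two Points}

Let $D=\{a,b\}$, with $k(a,a)=k(b,b)=1$ and $k(a,b)=\rho\in(-1,1)$. This includes the Gaussian and Mat\'ern kernels at any two distinct points.

\begin{theorem}
\label{thm:two}
There is $p=p(\rho,\sigma)>0$ such that, for every $\delta\in(0,1)$, every $c\in[0,1]$ and every way of breaking ties, GP-ACB has the following properties.
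\begin{itemize}
\item[(i)] On every run, $m_T=c$ for all $T$.
\item[(ii)] With probability at least $p$, the optimum is never queried and $R_T>\sqrt{C_1T\beta_T\gamma_T}$ for all large $T$.
\end{itemize}
Consequently, Claim~\ref{claim} is false whenever $c>0$ and $\delta<p^{1/c}$. For $\rho=0$, one can take $p\ge\frac18-\frac\sigma4$.
\end{theorem}

\begin{proof}
Suppose the two posterior means differ. The point with the lower mean has weight zero, so its index equals its mean and is strictly below the other index. The algorithm therefore picks the point with the higher mean, whose weight is $1$. If the means are equal, as in the first round, both weights are $c$. This proves (i).

The first query is independent of $f$ and the noise, so by symmetry we may assume $x_1=a$. Put $S_t=\sum_{s\le t}(f(a)+\varepsilon_s)$. As long as only $a$ has been queried,
\[
\mu_t(a)=\frac{S_t}{t+\sigma^2},\qquad\mu_t(b)=\rho\,\mu_t(a).
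\]
By induction, the algorithm queries $a$ forever on the event
\[
B=\{0<f(a)<f(b)\}\cap\{S_t>0\text{ for all }t\ge1\}.
\]
On $B$ we have $R_T=T(f(b)-f(a))$, whereas $\sqrt{C_1T\beta_T\gamma_T}=O(\sqrt T\log T)$ by (\ref{eq:gain}) with $N=2$. The event $B$ involves neither $\delta$ nor $c$. Lemma~\ref{lem:walk}, applied given $f$, shows that
\[
p:=\Pr(B)\ge E\Bigl[\mathbf 1\{0<f(a)<f(b)\}\bigl(1-e^{-f(a)^2/(2\sigma^2)}\bigr)\Bigr]>0.
\]
This proves (ii). Since $n_T\le1$, the bound (\ref{eq:claim}) holds with probability at most $1-p$, which is less than $1-\delta^c$ when $c>0$ and $\delta<p^{1/c}$.

Finally, let $\rho=0$. Then $\Pr\{0<f(a)<f(b)\}=\frac18$, and $\Pr\{f(b)>u\}\le\frac12$ for $u>0$. Bounding the density of $f(a)$ by $(2\pi)^{-1/2}$ gives
\[
p\ge\frac18-\frac1{2\sqrt{2\pi}}\int_0^\infty e^{-u^2/(2\sigma^2)}\,du=\frac18-\frac\sigma4.\qedhere
\]
\end{proof}

For example, take $\rho=0$, $c=1$, $\delta=0.05$ and $\sigma^2=0.025$, the noise level used in \cite{csk}. Claim~\ref{claim} allows a failure probability of $0.05$, but the actual one exceeds $0.085$.

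\begin{remark}
Omitting the first round from the definitions of $m$ and $n$ does not help, even for $c=0$. The difference $\mu_t(a)-\mu_t(b)$ is almost surely nonzero at $t=1$. Its later increments are conditionally centered Gaussian, so almost surely it never vanishes, and then $m=n=1$. Enlarging $C_1$, or asserting the bound separately for each $T$, does not help either, because the regret on $B$ is linear.
\end{remark}

\subsection{Failure of a Constant Floor}

One might hope that Claim~\ref{claim} becomes true once the weights are bounded below at \emph{all} points, including $x^*$. The next example rules this out.

\begin{theorem}
\label{thm:floor}
Fix $\theta\in(0,1)$ and $\sigma>0$, and run (\ref{eq:rule}) with the weights $\max\{\eta_t^{\mathrm{ACB}},\theta\}$. There is $p>0$ such that, for every $\delta\in(0,1)$, the bound (\ref{eq:claim}) fails with probability at least $p$ for some finite $D$ and some kernel with $k(x,x)\le1$. For small $\delta$, this exceeds $\delta^\theta\ge\delta^m$.
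\end{theorem}

\begin{proof}
By (F4), we can fix $q\ge2$ such that $A_q>u:=\sqrt{2\theta\log q}$. Write $A_q=u+4\kappa$. For a large integer $d$, let
\[
D=\{a\}\cup\{1,\dots,q\}^d,\qquad f(a)=g_0,\qquad f(j_1,\dots,j_d)=\frac1d\sum_{i=1}^dg_{i,j_i},
\]
where the $N=qd+1$ variables $g_0$ and $g_{i,j}$ are independent and standard Gaussian. Every value other than $f(a)$ has variance $1/d$, so $x_1=a$. Take $T=d^3$. For fixed $\delta$, we have $\beta_T=2d\log q+O(\log d)$, and so $\sqrt{\theta\beta_T/d}<u+\kappa$ for large $d$.

With $S_t=\sum_{s\le t}(g_0+\varepsilon_s)$, consider the independent events
\begin{align*}
B_1&=\bigl\{g_0<u+2\kappa,\ \ S_t>(u+\kappa)(t+\sigma^2)\text{ for all }t\ge1\bigr\},\\
B_2&=\bigl\{\textstyle\max_{x\ne a}f(x)>u+3\kappa\bigr\}.
\end{align*}
Given $g_0\in(u+\kappa,u+2\kappa)$, the walk $S_t-(u+\kappa)t$ has positive drift. Its first step exceeds $(u+\kappa)\sigma^2$ with positive probability. By Lemma~\ref{lem:walk}, it then stays above its first value with positive probability. Thus $p:=\Pr(B_1)/2$ is positive, and it depends on neither $d$ nor $\delta$. By the law of large numbers, $\max_{x\ne a}f(x)=d^{-1}\sum_i\max_jg_{i,j}$ tends to $A_q$ in probability. Hence $\Pr(B_1\cap B_2)\ge p$ for large $d$.

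Suppose that $B_1$ holds and that only $a$ has been queried before round $t$, where $2\le t\le T$. The index of $a$ is at least $\mu_{t-1}(a)=S_{t-1}/(t-1+\sigma^2)>u+\kappa$. Every other point has mean $0$, weight $\theta$ and index $\sqrt{\theta\beta_t/d}<u+\kappa$. So $x_t=a$ as well. On $B_1\cap B_2$, it follows that $R_T\ge\kappa d^3$. On the other hand, (\ref{eq:gain}) gives $\gamma_T=O(d\log d)$, so the right-hand side of (\ref{eq:claim}) is $O(d^{5/2}\sqrt{\log d})$. The bound therefore fails for large $d$.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:concl}

The regret bound stated for GP-ACB in \cite{csk} is false unless it is read vacuously. The same example shows that GP-ACB need not converge to the optimum, so it has no general guarantee of converging as fast as GP-UCB. These findings do not contradict the experiments in \cite{csk}. A short argument recovers the bound for the original algorithm with an additional term, and recovers it in full once the weights have a vanishing floor. We have not determined the smallest floor that suffices, nor the kernels and search spaces on which the original algorithm keeps the weight of the optimum away from zero with high probability.

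\end{document}
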